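# Convergence Rates for Non-Log-Concave Sampling with Few Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs distribution on $[0,1]^d$ whose log-density has $m$ derivatives bounded by $B$ can be sampled with error $\Theta(Bn^{-m/d})$ from $n$ deterministic function evaluations. With stochastic evaluation points, the error decays superexponentially in $n$. We ask what happens in between, when only $r$ random bits are available for choosing the points. For $n$ above a constant multiple of $\max\{1,B^{d/m}\}$, we show that the optimal total variation and Wasserstein errors are $\Theta(B(2^rn)^{-m/d})$ until they come close to the error of unlimited randomness. Each bit is therefore worth a doubling of the evaluation budget, without logarithmic losses. For fixed $B$, this law holds for the first $(1-o(1))\,n\log_2 n$ bits, and this range is asymptotically optimal. Equivalently, an unweighted mixture of samplers that never communicate can match a single sampler that sees all of their evaluations.

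## 1 Introduction

Many problems in statistics and physics require samples from a density that is known only up to normalization and is expensive to evaluate. Holzmüller and Bach (2025) studied how the achievable accuracy depends on the number of evaluations when the log-density is smooth but not necessarily concave. We work in their setting.

**Definition 1 (Sampling problem and function class).** Let $\mathcal X=[0,1]^d$. For bounded measurable $f:\mathcal X\to\mathbb R$, let $L_f=\log\int_{\mathcal X}e^{f(x)}dx$, and let $P_f$ have density $e^{f-L_f}$. For integers $m,d\ge1$ and $B>0$, the class $\mathcal F_{d,m,B}$ consists of all $f\in C^m(\mathcal X)$ whose partial derivatives of orders $0,\dots,m$ are bounded by $B$ in absolute value. Given a budget of $n$ evaluations, we write
$$\alpha:=m/d,\qquad h:=Bn^{-\alpha}.$$

Errors are measured in the total variation distance $D_{\rm TV}$, the Wasserstein distance $W_1$, or the sup-log distance $D_{\text{sup-log}}(P,Q)=\|\log(dP/dQ)\|_\infty$. They satisfy $d^{-1/2}W_1\le D_{\rm TV}\le D_{\text{sup-log}}$. Constants in asymptotic notation depend only on the subscripts.

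Let $\mathcal A_n^{\rm ad}$ be the set of deterministic maps that evaluate $f$ at $n$ adaptively chosen points and return a distribution on $\mathcal X$. Holzmüller and Bach (2025, Section 2.1) prove that for $D\in\{D_{\rm TV},W_1\}$,
$$\inf_{\tilde S\in\mathcal A_n^{\rm ad}}\ \sup_{f\in\mathcal F_{d,m,B}}D(P_f,\tilde S(f))=\Theta_{m,d}(\min\{1,h\}).\tag{1}$$
With stochastic evaluation points, they achieve the error $O_{m,d}((C_{m,d}h)^{n/2+1})$ in the *sampling regime*, where $h$ is below a small constant. In the *optimization regime* $h\ge C_{m,d}(1+\log n)$, the error remains of order one (their Section 2.2).

Both kinds of samplers use randomness to produce their output. They differ only in whether randomness decides where $f$ is evaluated. This raises the question of how much randomness the evaluation points need in order to pass from the polynomial rate to the superexponential one.

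**Definition 2 (Samplers with $R$ seeds).** For integers $n,R\ge1$, let
$$\mathcal A_{n,R}:=\Big\{\frac1R\sum_{s=1}^R\tilde S_s\ \Big|\ \tilde S_1,\dots,\tilde S_R\in\mathcal A_n^{\rm ad}\Big\},\qquad e_{n,R}(D):=\inf_{\tilde S\in\mathcal A_{n,R}}\ \sup_{f\in\mathcal F_{d,m,B}}D(P_f,\tilde S(f)).$$

For $R=2^r$, such a sampler tosses $r$ fair coins, evaluates $f$ at $n$ points, and then uses unrestricted randomness to draw its output.

**Example 3 (Pooling without communication).** Suppose that each of $R$ machines spends $n$ evaluations on building an approximate distribution, from which it can then draw any number of samples. Each request for a sample is sent to a uniformly random machine. The best possible error is $e_{n,R}$. If the machines could be reweighted, we could assign a subdomain to each and weight it by its estimated mass. Here, the weights are fixed in advance, and no machine learns the normalization constant accurately.

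### 1.1 Contribution

1. We show that $e_{n,R}=\Theta(B(nR)^{-m/d})$ for $D_{\rm TV}$ and $W_1$ in the sampling regime, for superexponentially many seeds. This is the rate (1) for $nR$ evaluations. It determines the number of random bits needed for a given accuracy up to an additive constant.
2. We locate the end of this range, which is at $(1+o(1))\,n\log_2n$ bits for fixed $B$. We also show that the law can fail as soon as $h$ is large.
3. We obtain the same rate for the sup-log distance up to a factor $1+h\log^{1+m/d}(2R)$. If $L_f$ is known, this factor and the limit on $R$ both disappear.

The main difficulty is normalization. Its effect on $P_f$ involves products of arbitrarily many integrals, and all of their factors must share the same $r$ bits.

### 1.2 Related Work

The closest work is Holzmüller and Bach (2025), which treats one seed and unlimited randomness. They observe that the exponent $n/2+1$ can be raised to nearly $n$, and leave open lower bounds for stochastic points in the sampling regime. Evaluation costs of sampling are also studied by Devroye (1989), by Achddou et al. (2019) and, with matching bounds under a hard budget for Gaussian tilts, by Vence-Nogueira (2026). These works concern evaluations rather than the randomness used to place them. Li et al. (2026) show that mixing a few schedules can help in a different model of parallel sampling.

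For integration, restricted randomness is a classical topic (Novak, 1988). Heinrich et al. (2004) show that $O(\log n)$ bits suffice for the optimal Monte Carlo rate. Simulating all seeds by one deterministic algorithm, which gives our first lower bound, is a standard argument there. Giles et al. (2019) count the bits used for the output itself, which leads to a quantization problem.

Our construction uses several known ideas: multilevel decompositions with a random level (Heinrich, 1998; Rhee and Glynn, 2015), geometric series for reciprocal normalization constants (Lyne et al., 2015), sparse tensor products (Smolyak, 1963), and positive cubature (Richter, 1957). Small sample spaces for product distributions were studied by Even et al. (1998), and Braverman et al. (2020) use signed weights to reduce the error of pseudorandom generators. Our weights must be nonnegative, and the logarithmic factors of sparse tensor products must be avoided. Lemma 11 achieves both.

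Section 2 states the rates, Section 3 describes the sampler, and Section 4 lists open questions. The proofs are collected in the appendix.

## 2 Information-based Complexity

We count function evaluations and seeds, and place no restriction on computation.

### 2.1 Optimal Rates

**Theorem 4 (Sampling with $R$ seeds).** For every $\gamma\in(0,1)$, there is a constant $C_{m,d,\gamma}$ such that the following holds for all $B>0$, $n\ge C_{m,d,\gamma}\max\{1,B^{d/m}\}$ and $R\ge1$.

(a) For $D\in\{D_{\rm TV},W_1\}$,
$$\Omega_{m,d}\big(B(nR)^{-m/d}+h^{(1+\gamma)n}\big)\ \le\ e_{n,R}(D)\ \le\ O_{m,d,\gamma}\big(B(nR)^{-m/d}+h^{(1-\gamma)n}\big).$$

(b) The same lower bound holds for $D_{\text{sup-log}}$, and
$$e_{n,R}(D_{\text{sup-log}})\le O_{m,d,\gamma}\Big(B(nR)^{-m/d}\big(1+h\log^{1+m/d}(2R)\big)+h^{(1-\gamma)n}\Big).$$

The upper bounds are attained with two rounds of evaluations.

Theorem 4 is proven in Appendix A.2. By (1), every individual seed has error $\Omega(h)$ on some function. For $m>d$, the error $hR^{-m/d}$ of the mixture is much smaller than the contribution $h/R$ of that one seed. The other seeds therefore cancel its error without seeing its second-round evaluations.

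Applying (a) with $\gamma/2$, and enlarging the constant in the condition on $n$, gives the following reformulation.

**Corollary 5 (Number of random bits).** Let $n\ge C_{m,d,\gamma}\max\{1,B^{d/m}\}$ and $h^{(1-\gamma)n}\le\varepsilon\le h$. The smallest $r$ with $e_{n,2^r}(D_{\rm TV})\le\varepsilon$ is
$$r=\frac dm\log_2\frac B\varepsilon-\log_2n\pm O_{m,d,\gamma}(1).$$

| Random bits $r$ | Optimal error in $D_{\rm TV}$ or $W_1$ |
|---|---|
| $r=0$ (Holzmüller and Bach, 2025) | $\Theta_{m,d}(Bn^{-m/d})$ |
| $r\le(1-\gamma)\,n\log_2n$ | $\Theta_{m,d,\gamma}(B(2^rn)^{-m/d})$ |
| $r\ge n\log_2n$, or unlimited | $n^{-(1+o(1))\,nm/d}$ |

*Table 1: Rates for fixed $B$ and $n\to\infty$, from Theorem 4 and Proposition 6.*

There is no such law for log-partition estimation with $m>d$. Each seed has error $\Omega_{m,d}(h)$ on some function (Holzmüller and Bach, 2025, Section 2.1), so the worst-case expected absolute error is at least $\Omega_{m,d}(h/R)$.

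### 2.2 Limits of Randomization

The second term in the lower bound of Theorem 4 applies to any amount of randomness.

**Proposition 6 (Saturation).** There is $c_{m,d}>0$ such that for $h\le1$, every sampler using at most $n$ adaptive stochastic evaluations has worst-case $W_1$ error at least $(c_{m,d}h)^{n+1}$ on $\mathcal F_{d,m,B}$.

Saturation is caused only by the unknown normalization constant:

**Proposition 7 (Known normalization).** Suppose that $L_f$ is given to the sampler and $n\ge C_{m,d}\max\{1,B^{d/m}\}$. Then the sup-log error $O_{m,d}(B(nR)^{-m/d})$ is achievable for every $R\ge1$.

Finally, the restriction to the sampling regime cannot be dropped.

**Proposition 8 (Outside the sampling regime).** There is a constant $C_{m,d}$ such that $e_{n,R}(W_1)\ge1/25$ whenever $h\ge C_{m,d}R$.

For $m>d$ and $R=\lfloor h/C_{m,d}\rfloor$, the quantity $B(nR)^{-m/d}$ tends to zero as $h\to\infty$, while the error does not. This holds however slowly $h$ grows, and hence well before the optimization regime. The three propositions are proven in Appendix A.

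## 3 Algorithm

We now construct the sampler. Fix $\gamma\in(0,1)$, and let $b=2^d$ and $\tau=m^d$. Let $J$ be the largest $d$-th power of an integer with $18\tau J\le\gamma n$. For $n\ge18\tau/\gamma$, we have
$$J\ge c_0n,\qquad c_0:=\gamma/(18\tau b).$$
The letter $C$ denotes constants depending only on $m,d,\gamma$, which may change between occurrences. The condition on $n$ in Theorem 4 allows us to assume that $n$ is large and $h$ is small in terms of these constants.

### 3.1 A Nonnegative Series for the Density

For $\ell\ge0$, partition $\mathcal X$ into $Jb^\ell$ congruent cubes, which we call the cubes of level $\ell$. We assign boundary points so that the partitions are nested. On each cube, let $I_\ell$ interpolate by a polynomial of degree at most $m-1$ in each variable, using a rescaled copy of a fixed tensor grid of $\tau$ interior points.

The first round is the same for all seeds. It uses $\tau J$ evaluations to compute $g:=I_0f$. Afterwards, one evaluation of $f$ yields one evaluation of $\rho:=e^{f-g}$.

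**Lemma 9 (Multilevel decomposition).** There are numbers $0<\eta\le Ch$, $A\ge1$ and $\rho_0$, independent of $f$, such that
$$\rho=\rho_0+u=A-v,\qquad u=\sum_{\ell\ge1}u_\ell,\quad v=\sum_{\ell\ge1}v_\ell,\qquad 0\le u_\ell,v_\ell\le\eta b^{-\alpha\ell}.$$
On each cube of level $\ell$, the functions $u_\ell,v_\ell$ are polynomials of degree at most $m-1$ in each variable, determined by $2\tau$ values of $\rho$. Moreover, $0\le u,v\le\eta$ and $|\rho-1|\le1/3$.

Set $V=\int v\,dP_g$. Then $dP_f/dP_g=(\rho_0+u)/(A-V)$. Since this density integrates to one,
$$\frac{dP_f}{dP_g}=w+1-\int w\,dP_g,\qquad w:=\frac u{A-V}=\sum_{k\ge0}A^{-k-1}\,uV^k.\tag{2}$$

We will approximate $w$ by a sum of terms that can each be computed by one seed. For real $N,\mu>0$, an **$(N,\mu)$-sum** is a possibly empty sum $\tilde w=\sum_jw_j$ of at most $N$ bounded nonnegative functions, depending on $f$, such that:

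- each $w_j$ is determined by $g$ and the values of $f$ at no more than $n-\tau J$ further points;
- $\int w_j\,dP_g\le\mu_j$, where $\mu_j>0$ and $\sum_j\mu_j\le\mu$;
- the number of terms, their evaluation points and the bounds $\mu_j$ depend on $f$ only through $g$.

> **Algorithm 1: Sampling with $R$ seeds from an $(R/2,1/2)$-sum.**
> 1. Compute $g$. Assign $R_j=\lceil\mu_jR\rceil$ seeds to term $j$, using disjoint sets of seeds.
> 2. Draw a uniform seed $s\in\{1,\dots,R\}$.
> 3. If $s$ is assigned to $j$, compute $w_j$ and set $q=(R/R_j)w_j$. If $s$ is unassigned, set $q=0$.
> 4. Return a sample with density $q+1-\int q\,dP_g$ with respect to $P_g$.

**Lemma 10 (Error of Algorithm 1).** Algorithm 1 defines a map $\tilde S\in\mathcal A_{n,R}$ with
$$D_{\rm TV}(P_f,\tilde S(f))\le\|w-\tilde w\|_{L^1(P_g)}.$$
If $\|w-\tilde w\|_\infty\le1/8$, then also $D_{\text{sup-log}}(P_f,\tilde S(f))\le8\|w-\tilde w\|_\infty$.

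### 3.2 Short Products

Approximating each factor of $uV^k$ by $N$ terms and multiplying out would give $N^{k+1}$ terms. We need the same accuracy with only $N$ terms. We can afford to lose a factor $C^k$, because $uV^k\le\eta^{k+1}$, but we cannot afford powers of $\log N$.

Let $\Gamma$ be the disjoint union of sets $\Gamma_\ell$, $\ell\ge1$, with $|\Gamma_\ell|=b^\ell$. Give each $a\in\Gamma_\ell$ the weight $\omega(a)=b^{-(1+\alpha)\ell}$. The total mass of $\omega$ is $1/(2^m-1)\le1$. For a finite signed measure $\nu$ on $\Gamma^k$, define
$$\|\nu\|_\square:=\sup_{x_1,\dots,x_k:\,\Gamma\to[-1,1]}\Big|\int x_1(a_1)\cdots x_k(a_k)\,d\nu(a_1,\dots,a_k)\Big|.$$

**Lemma 11 (Sparse product measures).** For all $k\ge1$ and $N>0$, there is a nonnegative measure $\nu$ on $\Gamma^k$ with at most $N$ atoms and total mass at most one such that
$$\|\nu-\omega^{\otimes k}\|_\square\le C^kN^{-\alpha}.$$

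The proof treats each combination of levels separately. Small combinations are kept exactly, and larger ones are subsampled. Subsampling is efficient because the number of degrees of freedom of a product test function is governed by the largest level, rather than by the sum of the levels. The resulting gain makes the sum over all combinations geometric.

**Lemma 12 (Short products).** For $0\le k\le J$ and $N>0$, there is an $(N,(2\eta)^{k+1})$-sum $\tilde w_k$ with
$$\|uV^k-\tilde w_k\|_{L^1(P_g)}\le(C\eta)^{k+1}N^{-\alpha}.$$
There is also such a sum satisfying this bound in the supremum norm, with an additional factor $\log^{1+\alpha}(2+N)$ if $k\ge1$.

### 3.3 Long Products

Lemma 12 spends several evaluations on each factor. To reach $k$ close to $n$, we may spend only one. These terms are so small that a slightly worse exponent in $N$ is harmless.

**Lemma 13 (Long products).** Let $\alpha'=(1-c_0/2)\alpha$. For $J<k\le n-9\tau J$ and $N>0$, there is an $(N,(2\eta)^{k+1})$-sum $\tilde w_k$ with
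$$\|uV^k-\tilde w_k\|_\infty\le(C\eta)^{k+1}N^{-\alpha'}.$$

Lemmas 9–13 are proven in Appendix B. The final sampler applies Algorithm 1 to $\sum_kA^{-k-1}\tilde w_k$.

## 4 Conclusion

In the sampling regime, the optimal total variation and Wasserstein errors depend on $n$ evaluations and $r$ random bits only through the product $2^rn$, until saturation is approached. This connects the deterministic and stochastic rates of Holzmüller and Bach (2025).

Three questions remain open. We do not know whether the extra factor for the sup-log distance is necessary; it is bounded when $\log(2R)\le h^{-d/(m+d)}$. The rates for $1\ll h\ll\log n$ are not determined. Finally, we make no runtime claims: Lemma 11 is proven probabilistically, and the algorithm uses exact integration against $P_g$.

## Appendix A. Proofs for Information-based Complexity

### A.1 Lower Bounds

We use the usual rescaled bump functions (Holzmüller and Bach, 2025, Appendix B). There is $c=c_{m,d}>0$ with the following property. For each $k\ge1$, the slice $[0,1/3]\times[0,1]^{d-1}$ contains $k$ disjoint open cubes, and there are translates $\psi_1,\dots,\psi_k\ge0$ of one smooth function such that:

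- $\psi_i$ vanishes outside the $i$-th cube, and $\psi_i\ge cBk^{-\alpha}$ on a set of volume at least $c/k$;
- $f_S:=\sum_{i\in S}\psi_i$ belongs to $\mathcal F_{d,m,B}$ for every $S\subseteq\{1,\dots,k\}$.

**Proof of Proposition 6.** We use the alternating-sum argument for decision trees (Rivest and Vuillemin, 1976).

**Step 1: The target.** Take $k=n+1$ and $t=\int(e^{\psi_i}-1)\,dx$. Then $kt\ge c'h$ for a constant $c'\in(0,1]$. Scale the bumps down so that $kt=c'h\le1$.

The function $\varphi(x)=1/2-x_1$ is 1-Lipschitz and has integral zero. Also, $\int\varphi\,(e^{\psi_i}-1)\,dx=ta_i$ with $a_i\ge1/6$. Hence
$$\Phi(S):=\int\varphi\,dP_{f_S}=\frac{t\sum_{i\in S}a_i}{1+t|S|}.$$
Let $\bar a$ be the average of the $a_i$. Grouping sets by size and using partial fractions gives
$$\sum_S(-1)^{|S|}\Phi(S)=\bar a\sum_{j=0}^k(-1)^j\binom kj\frac{tj}{1+tj}=-\bar a\,\frac{k!\,t^k}{\prod_{j=1}^k(1+jt)}.$$
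The absolute value is at least $\frac16(c'h/(2e))^k$.

**Step 2: The sampler.** Fix all randomness of the sampler. Its $n$ evaluations reveal whether $i\in S$ for at most $n<k$ indices $i$. The sets $S$ leading to a given transcript therefore form a subcube of $\{0,1\}^k$ with a free coordinate. On this subcube, the output is constant and the signs $(-1)^{|S|}$ sum to zero.

Taking expectations, $\tilde\Phi(S):=\int\varphi\,d\tilde S(f_S)$ satisfies $\sum_S(-1)^{|S|}\tilde\Phi(S)=0$. Consequently, some $S$ has
$$W_1(P_{f_S},\tilde S(f_S))\ge|\Phi(S)-\tilde\Phi(S)|\ge\tfrac16\big(c'h/(4e)\big)^{n+1}.\qquad\blacksquare$$

**Proof of Proposition 8.**

**Step 1: Hiding bumps from most seeds.** Take $k=8n$ and run all seeds on the zero function. They make at most $nR$ evaluations, so at least $4n$ cubes are each visited by at most $R/4$ seeds. Among these cubes, there is a family $S$ with $|S|\ge4n2^{-R}$ whose members are all visited by the same set of seeds. All other seeds behave identically on $0$ and $f_S$. Thus $D_{\rm TV}(\tilde S(0),\tilde S(f_S))\le1/4$.

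**Step 2: Comparing the targets.** If $h\ge C_{m,d}R$ for a sufficiently large constant, then
$$e^{L_{f_S}}\ge c\,2^{-R-1}\exp(c\,8^{-\alpha}h)\ge100.$$
So $P_{f_S}$ has mass at most $1/100$ outside the slice. The 1-Lipschitz function $\varphi(x)=\min\{(x_1-1/3)_+,1/3\}$ has mean $1/6$ under $P_0$ and mean at most $1/300$ under $P_{f_S}$. Its means under the two output distributions differ by at most $1/12$. One of the two errors is therefore at least $\frac12(\frac16-\frac1{300}-\frac1{12})=\frac1{25}$. $\blacksquare$

### A.2 Optimal Rates

**Proof of Theorem 4.**

**Step 1: Lower bounds.** Running all seeds shows $\mathcal A_{n,R}\subseteq\mathcal A^{\rm ad}_{nR}$. Hence (1) gives $e_{n,R}(W_1)\ge\Omega_{m,d}(hR^{-\alpha})$. Proposition 6 gives $e_{n,R}(W_1)\ge(c_{m,d}h)^{n+1}$, which is at least $h^{(1+\gamma)n}$ when $h^{\gamma/3}\le c_{m,d}$ and $n\ge3/\gamma$. The inequalities between the distances transfer both bounds to $D_{\rm TV}$ and $D_{\text{sup-log}}$.

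**Step 2: The sampler.** Set
$$K=n-9\tau J\ge(1-\gamma/2)n,\qquad R_*=\min\{R,h^{-n/\alpha}\},\qquad N_k=2^{-k-2}R_*.$$
For $0\le k\le K$, take $\tilde w_k$ from Lemma 12 or 13 with $N=N_k$, and let $\tilde w=\sum_{k\le K}A^{-k-1}\tilde w_k$. We have $\sum_kN_k\le R/2$, and $\sum_k(2\eta)^{k+1}\le1/2$ for $\eta\le1/6$. Since $A\ge1$, the function $\tilde w$ is an $(R/2,1/2)$-sum. We bound its distance to the series (2) in three parts.

**Step 3: Short products.** For small $h$, the terms $k\le J$ contribute an $L^1(P_g)$ error of at most
$$\sum_{k\ge0}(C\eta)^{k+1}2^{(k+2)\alpha}R_*^{-\alpha}\le ChR_*^{-\alpha}.$$

**Step 4: Long products.** The terms $J<k\le K$ contribute at most $(Ch)^{J+2}R_*^{-\alpha'}$ in the supremum norm. By the choice of $R_*$ and $\alpha'$,
$$R_*^{\alpha-\alpha'}\le h^{-c_0n/2}\le h^{-J/2}.$$
If $Ch\le h^{1/2}$, the contribution is therefore at most $hR_*^{-\alpha}$.

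**Step 5: Omitted terms.** The terms $k>K$ contribute at most $2\eta^{K+2}\le\eta^K$ in the supremum norm. If $\eta\le h^{1-\gamma/2}$, this is at most $h^{(1-\gamma)n}$.

Since $hR_*^{-\alpha}\le hR^{-\alpha}+h^{n+1}$, Lemma 10 now proves (a).

**Step 6: Sup-log distance.** Use the second version of Lemma 12 in Step 3. This gives
$$\|w-\tilde w\|_\infty\le ChR_*^{-\alpha}\big(1+h\log^{1+\alpha}(2R_*)\big)+h^{(1-\gamma)n},$$
which is at most $1/8$ for small $h$. If $R_*=R$, this is the claimed bound. Otherwise, the first term is at most $CR_*^{-(1-\gamma)\alpha}=Ch^{(1-\gamma)n}$. Lemma 10 proves (b). $\blacksquare$

**Proof of Proposition 7.** Fix $\gamma=1/2$. The number $\zeta=A-V=e^{L_f-L_g}\ge2/3$ is known after the first round. Take the supremum-norm version of $\tilde w_0$ from Lemma 12 with $N=R/2$. Then $\tilde w_0/\zeta$ is an $(R/2,3\eta)$-sum, whose terms may now also use $L_f$. It is uniformly within $ChR^{-\alpha}$ of $w=u/\zeta$, so Lemma 10 applies. $\blacksquare$

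## Appendix B. Proofs for the Algorithm

### B.1 The Nonnegative Series

**Proof of Lemma 9.**

**Step 1: Interpolation error.** Rescale a cube of level zero to the unit cube. In these coordinates, the remainder $F$ of a Taylor expansion of $f$ of degree $m-1$ satisfies $\|F\|_{C^m}\le CBJ^{-\alpha}\le Ch$. Interpolation reproduces the Taylor polynomial, so $f-g=F-I_0F$ also has $C^m$ norm at most $Ch$. Since $h\le1$, the chain rule gives $\|\rho-1\|_{C^m}\le Ch$.

A Taylor expansion on each cube of level $\ell$ now shows that, for $\delta=Ch$,
$$|\rho-I_\ell\rho|\le\delta_\ell:=\delta2^{-m\ell}=\delta b^{-\alpha\ell}\quad\text{everywhere, for all }\ell\ge0.$$
At the nodes of level zero we have $\rho=1$. Thus $I_0\rho=1$ and $|\rho-1|\le\delta\le1/3$.

**Step 2: Nonnegative increments.** Let $\rho_\ell=I_\ell\rho-3\delta_\ell$. Then $\rho_0=1-3\delta$ is constant, and $2\delta_\ell\le\rho-\rho_\ell\le4\delta_\ell$. Define
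$$u_\ell=\rho_\ell-\rho_{\ell-1},\qquad\eta=2^{m+2}\delta,\qquad v_\ell=\eta b^{-\alpha\ell}-u_\ell,\qquad A=\rho_0+\frac{\eta}{2^m-1}\ge1.$$
Since $4\delta_\ell\le2\delta_{\ell-1}$, we have $0\le u_\ell\le4\delta_{\ell-1}=\eta b^{-\alpha\ell}$. On a cube of level $\ell$, both $u_\ell$ and $v_\ell$ are determined by the values of $\rho$ at the nodes of that cube and of its parent. The remaining claims follow by summing over $\ell$. $\blacksquare$

**Proof of Lemma 10.** There are enough seeds, since $\sum_jR_j\le R\sum_j\mu_j+R/2\le R$. Each seed uses at most $n$ evaluations. It has $q\ge0$ and $\int q\,dP_g\le1$, so it returns a probability distribution.

The average of $q$ over all seeds is $\tilde w$. By (2), the densities of $\tilde S(f)$ and $P_f$ with respect to $P_g$ differ by
$$(\tilde w-w)-\int(\tilde w-w)\,dP_g.$$
This gives the total variation bound. Since $|\rho-1|\le1/3$, we have $dP_f/dP_g\ge1/2$. Hence $|d\tilde S(f)/dP_f-1|\le4\|w-\tilde w\|_\infty$. Finally, $|\log(1+y)|\le2|y|$ for $|y|\le1/2$. $\blacksquare$

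### B.2 Short Products

**Proof of Lemma 11.** Partition $\Gamma^k$ into blocks $\Gamma_{\ell_1}\times\dots\times\Gamma_{\ell_k}$. For each block, write
$$M=b^{\ell_1+\dots+\ell_k},\qquad T=b^{\max_i\ell_i}.$$
The block has $M$ elements, and $\omega^{\otimes k}$ restricts to $M^{-\alpha}$ times its uniform distribution.

**Step 1: Approximating one block.** We claim that for every real $p>0$, the uniform distribution on a block is within $3\sqrt{kT/p}$, in $\|\cdot\|_\square$, of a nonnegative measure of mass at most one with at most $p$ atoms. For $p<1$, take the zero measure.

For $p\ge1$, draw $p'=\lfloor p\rfloor\ge p/2$ independent uniform elements and take their empirical measure. By multilinearity, the supremum in $\|\cdot\|_\square$ is attained at functions with values $\pm1$, and there are at most $2^{kT}$ relevant choices. By Hoeffding's inequality, each choice has deviation above $2\sqrt{kT/p'}$ with probability at most $2e^{-2kT}$. Since $2^{kT+1}e^{-2kT}<1$, the claim follows.

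If $p\ge M$, we instead keep the uniform distribution and make no error.

**Step 2: Summing over blocks.** Let $N_0>0$. Discard all blocks with $T>N_0$. Their total mass is at most
$$k\sum_{b^\ell>N_0}b^{-\alpha\ell}\le2kN_0^{-\alpha}.$$
For each remaining block, set $t=(T/N_0)(T/M)\in(0,1]$. Sum first over the position of a largest level, then over that level, and then over the other levels. For every $\xi>0$, this gives
$$\sum_{\text{blocks}}t^\xi\le k\Big(\sum_{b^\ell\le N_0}(b^\ell/N_0)^\xi\Big)\Big(\sum_{\ell\ge1}b^{-\xi\ell}\Big)^{k-1}\le k(1-b^{-\xi})^{-k}.\tag{3}$$

**Step 3: Allocating atoms.** Let $\theta=\min\{\alpha,1/4\}$. For each remaining block, apply Step 1 with
$$p=N_0\,t^{\theta/(2\alpha+1)},$$
and multiply the resulting measure by $M^{-\alpha}$. Let $\nu$ be the sum of these measures. Its mass is at most one. By (3), it has at most $C_1^kN_0$ atoms for a constant $C_1$.

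**Step 4: Bounding the error.** Only blocks with $p<M$ contribute. For these, $M^{-\alpha}\le M^{-\theta}p^{\theta-\alpha}$, and therefore
$$M^{-\alpha}\sqrt{T/p}\ \le\ N_0^{-\alpha}\Big(\frac TM\Big)^\theta\Big(\frac T{N_0}\Big)^{1/2-\theta}t^{-\theta(\alpha+1/2-\theta)/(2\alpha+1)}\ \le\ N_0^{-\alpha}\,t^{\theta/2}.$$
The last inequality uses $1/2-\theta\ge\theta$, $T\le N_0$ and $t\le1$. By (3), the total error, including the discarded blocks, is at most $C^kN_0^{-\alpha}$. Choose $N_0=C_1^{-k}N$. $\blacksquare$

**Proof of Lemma 12.**

**Step 1: Balanced partitions.** The distribution $P_g$ may be very concentrated, so we need sets that have small mass and also meet few cubes. Let $\bar P$ be the average of $P_g$ and the uniform distribution. It has no atoms, and it gives each cube of level $\ell$ mass at least $1/(2Jb^\ell)$.

For $1\le k\le J$, traverse these cubes in a fixed order and cut $\mathcal X$ into $kb^\ell$ consecutive sets of equal $\bar P$-mass, splitting cubes where necessary. Label the sets $E^k_{\beta,a}$, with $\beta\in\{1,\dots,k\}$ and $a\in\Gamma_\ell$. They depend only on $g$, and
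$$P_g(E^k_{\beta,a})\le\frac2{kb^\ell},\qquad E^k_{\beta,a}\text{ meets at most }\frac{2J}k+2\le\frac{4J}k\text{ cubes of level }\ell.$$
For $a\in\Gamma_\ell$, define
$$U_a=\frac{u_\ell\,\mathbf 1_{E^1_{1,a}}}{2\eta\,\omega(a)},\qquad x_\beta(a)=\frac k{2\eta\,\omega(a)}\int_{E^k_{\beta,a}}v_\ell\,dP_g.$$
Then $U_a\ge0$, $\int U_a\,dP_g\le1$ and $x_\beta(a)\in[0,1]$. Computing $U_a$ takes at most $8\tau J$ evaluations, and computing $x_\beta(a)$ takes at most $8\tau J/k$. Moreover,
$$u_\ell=2\eta\sum_{a\in\Gamma_\ell}\omega(a)U_a,\qquad V=\frac{2\eta}k\sum_{\beta=1}^k\int x_\beta\,d\omega.\tag{4}$$

**Step 2: The case $k=0$.** Take $\tilde w_0=\sum_{\ell:\,b^\ell\le N/2}u_\ell$. By (4), this is an $(N,2\eta)$-sum. Its uniform distance to $u$ is at most $2\eta(N/2)^{-\alpha}$.

**Step 3: The $L^1$ bound for $k\ge1$.** Expand $V^k$ using (4), and collect products that differ only in the order of their factors. This yields
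$$uV^k=(2\eta)^{k+1}\sum_{\beta_1\le\dots\le\beta_k}\pi_\beta\int U_{a_0}\prod_{i=1}^kx_{\beta_i}(a_i)\ d\omega^{\otimes(k+1)}(a_0,\dots,a_k),\tag{5}$$
where the multinomial probabilities $\pi_\beta$ sum to one. The sum has $\binom{2k-1}k\le4^k$ terms.

Define $\tilde w_k$ by replacing $\omega^{\otimes(k+1)}$ with a measure $\nu$ from Lemma 11 that has at most $4^{-k}N$ atoms. There are then at most $N$ terms. Each is nonnegative, needs at most $16\tau J\le n-\tau J$ evaluations, and has integral at most $(2\eta)^{k+1}\pi_\beta\,\nu(a_0,\dots,a_k)$. Thus $\tilde w_k$ is an $(N,(2\eta)^{k+1})$-sum.

For any measurable $\varphi$ with $|\varphi|\le1$, the function $x_0(a)=\int\varphi\,U_a\,dP_g$ takes values in $[-1,1]$. Hence
$$\Big|\int\varphi\,(uV^k-\tilde w_k)\,dP_g\Big|\le(2\eta)^{k+1}\|\nu-\omega^{\otimes(k+1)}\|_\square\le(C\eta)^{k+1}N^{-\alpha}.$$
Take the supremum over $\varphi$.

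**Step 4: The uniform bound for $k\ge1$.** Apply Step 3 without the factor $u$. For any $N'>0$, this gives an approximation $Y(N')$ of $V^k$ with error at most $(C\eta)^k(N')^{-\alpha}$. It consists of at most $N'$ nonnegative terms, each using at most $8\tau J$ evaluations, whose a priori bounds sum to at most $(2\eta)^k$.

Let $\Lambda=\lceil\log_2(2+N)\rceil$ and
$$\tilde w_k=\sum_{\ell=1}^\Lambda u_\ell\,Y(Nb^{-\ell}/\Lambda).$$
Splitting each $u_\ell$ into $b^\ell$ terms by (4) shows that this is an $(N,(2\eta)^{k+1})$-sum. Each level contributes a uniform error of at most $(C\eta)^{k+1}\Lambda^\alpha N^{-\alpha}$. The omitted levels contribute at most $\eta^{k+1}b^{-\alpha\Lambda}\le\eta^{k+1}N^{-\alpha}$. $\blacksquare$

### B.3 Long Products

We use the following theorem of Richter (1957). Given a probability measure and a $p$-dimensional space of integrable functions, there is a probability measure with at most $p+1$ atoms that has the same integrals on this space.

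**Proof of Lemma 13.** Let $\kappa=(\alpha-\alpha')/(1+\alpha')>0$, so that $\alpha'(1+\kappa)=\alpha-\kappa$. Write $|\ell|=\ell_1+\dots+\ell_k$.

**Step 1: Truncation.** For $H\ge1$, define a function on $\mathcal X^k$ by
$$F_H=\sum_{b^{|\ell|}\le H}v_{\ell_1}\otimes\dots\otimes v_{\ell_k}.$$
Since $\sum_{\ell_1,\dots,\ell_k}b^{-\kappa|\ell|}\le C^k$, we have everywhere
$$|v^{\otimes k}-F_H|\le\eta^k\sum_{b^{|\ell|}>H}b^{-\alpha|\ell|}\le(C\eta)^kH^{-(\alpha-\kappa)}.$$

**Step 2: Counting dimensions.** Each $v_\ell$ is a linear combination of monomials restricted to cubes of level $\ell$. There are $\tau b^\ell$ such basis functions in each cube of level zero. Since $F_H$ is symmetric, it lies in the span $\mathcal W_H$ of the symmetrized products of basis functions with $b^{|\ell|}\le H$. This space does not depend on $f$.

In a symmetrized product, we may sort the factors by their cube of level zero. There are $\binom{J+k-1}k\le4^k$ sorted sequences of such cubes, because $J<k$. Therefore, for a constant $C_2\ge1$,
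$$\dim\mathcal W_H\le(4\tau)^k\sum_{b^{|\ell|}\le H}b^{|\ell|}\le C_2^kH^{1+\kappa}.$$

**Step 3: Positive cubature.** For $N'\ge2C_2^k$, choose $H$ with $2C_2^kH^{1+\kappa}=N'$. Richter's theorem gives a probability measure $\lambda$ on $\mathcal X^k$ with at most $N'$ atoms that agrees with $P_g^{\otimes k}$ on $\mathcal W_H$. It depends only on $g$. For $N'<2C_2^k$, set $\lambda=0$. In both cases, $Y(N'):=\int v^{\otimes k}d\lambda$ satisfies
$$|Y(N')-V^k|\le(C\eta)^k(N')^{-\alpha'}.$$
This follows from Step 1 in the first case and from $V^k\le\eta^k$ in the second. The term of $Y(N')$ belonging to an atom $z$ lies in $[0,\eta^k\lambda(z)]$. It needs only $k$ evaluations, because $v=A-\rho$.

**Step 4: Including $u$.** Let $N_\ell=(b^\kappa-1)Nb^{-(1+\kappa)\ell}$, so that $\sum_{\ell\ge1}b^\ell N_\ell=N$. Set $\tilde w_k=\sum_{\ell\ge1}u_\ell\,Y(N_\ell)$.

Splitting each $u_\ell$ by (4) gives at most $N$ nonnegative terms. Each uses at most $8\tau J+k\le n-\tau J$ evaluations, and their integral bounds sum to at most $2\eta^{k+1}$. Finally,
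$$\|uV^k-\tilde w_k\|_\infty\le\sum_{\ell\ge1}\eta b^{-\alpha\ell}(C\eta)^kN_\ell^{-\alpha'}\le(C\eta)^{k+1}N^{-\alpha'}\sum_{\ell\ge1}b^{-\kappa\ell},$$
and the last sum is a constant. $\blacksquare$
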